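# Token-weighted Direct Preference Optimization with a Pairwise Judge Can Collapse to the Reference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-weighted DPO (TwDPO) can take its weights from the attention of a judge that reads both responses of a pair. However, its derivation treats the weights of a response as independent of its opponent. We ask what this dependence does to the population optimum over all policies. We consider length-$L$ responses sampled from the reference model, with Bradley–Terry labels and bounded rewards. Each weight is modeled as a bounded causal content score times an opponent effect of strength $\gamma$. The effect must satisfy two nondegeneracy conditions, which we verify for explicit and random judges. Suppose that content scores vary at every step, token probabilities are bounded below, and the first half of a response determines its reward. Then for all $e^{-\sqrt L}\le\gamma\le 1/2$, every minimizer is within total variation $O(\sqrt{\log(1/\gamma)/L})$ of the *untrained* model, although its loss approaches the Bayes loss. On a simple task this rate is tight for fixed $\gamma$, whereas $\gamma=0$ gives an improvement that does not vanish with $L$. Further bounds cover general bounded rewards and reference models with rare tokens.

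## 1 Introduction

Direct Preference Optimization (DPO; Rafailov et al., 2023) aligns a language model by fitting preference labels with a sum of token-level log-ratios. With Bradley–Terry labels and full coverage, its population minimizer is the KL-regularized optimal policy. Huang et al. (2026) weight the terms of this sum, which gives TwDPO. Their method, AttentionPO, reads the weights off a model that is asked to compare the two responses.

Despite its strong benchmark results, this design has a feature that its derivation leaves out. The judge sees both responses, so the same response receives different weights against different opponents. Its score is then no longer a reward, because it is not a function of that response alone.

Existing analyses do not address this feature. Huang et al. (2026) bound the distance from the DPO optimum to a policy whose weighted score equals the reward up to a constant. Zhu et al. (2025) and Zhao et al. (2026) derive weighted losses from per-token problems. Dutulescu et al. (2026) regard their weighted loss as a surrogate. None of them locates the minimizer when the weights depend on the pair.

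In this work, we ask: **what does TwDPO learn when the weights of a response depend on its opponent?** For the judges we study, a changing opponent penalizes any policy that concentrates credit on a few tokens. A policy can avoid most of this penalty by spreading the credit for each decision over the tokens that follow it. It then predicts the labels well while hardly changing the decision.

Our main theorem shows that, under the conditions in the abstract, every minimizer converges to the reference model as responses grow. An opponent effect as weak as $e^{-\sqrt L}$ is enough. If the reference model has sufficiently rare tokens, a related failure occurs with weights arbitrarily close to uniform: no set of responses that avoid rare tokens gains appreciable probability. These results hold with infinite data, full coverage and an unrestricted policy class.

## 2 Methodology

We fix notation (§2.1), recall the objective (§2.2), and model the judge (§2.3). We then derive the two identities behind our results (§2.4).

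### 2.1 Notations

We fix a prompt and omit it. A response is $y=(y^1,\dots,y^L)\in\mathcal V^L$, where $L\ge2$ and $2\le|\mathcal V|<\infty$. A policy is any distribution on $\mathcal V^L$ with full support.

Under $\mathbb E$ and $\mathbb P$, the responses $y,y'$ are independent samples from the reference policy $\pi_{\rm ref}$. The operator $\mathbb E_t$ conditions on $y^{\le t}$, and $\|\cdot\|$ is the Euclidean norm. The reward satisfies $\mathbb Er=0$ and $\max r-\min r\le R$, with $R>0$. Given $\beta>0$, the *credit* that a policy $\pi$ assigns to token $t$ is

$$g_t(y)=\beta\log\frac{\pi(y^t\mid y^{<t})}{\pi_{\rm ref}(y^t\mid y^{<t})}.$$

### 2.2 Preliminaries

Let $w_t(y,y')$ be $L$ times the normalized attention on token $t$ of $y$ when the opponent is $y'$. The TwDPO margin and loss are

$$m(y,y')=\sum_t w_t(y,y')g_t(y)-\sum_t w_t(y',y)g_t(y'),\qquad \mathcal L(\pi)=-\mathbb E\log\sigma\big(m(y_w,y_l)\big).\tag{1}$$

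Here $\sigma$ is the sigmoid, and $y$ is the winner $y_w$ with probability $\sigma(r(y)-r(y'))$. The excess over the Bayes loss is

$$\mathcal E(\pi)=\mathbb E\,\mathrm{kl}\big(\sigma(r(y)-r(y'))\,\big\|\,\sigma(m(y,y'))\big),$$

where kl is the binary KL divergence. DPO is the case $w\equiv1$, with minimizer $\pi_{\rm DPO}\propto\pi_{\rm ref}\,e^{r/\beta}$.

### 2.3 Pairwise Token Weights

We model the post-processed weights as

$$w_t(y,y')=\theta(y,y')\,\omega_t(y)\big(1+\gamma\,\eta_t(y,y')\big).\tag{2}$$

The *content score* $\omega_t\in[1,K]$ is any function of $y^{\le t}$, such as the exponentiated logit between a fixed query and a causal key. The *opponent effect* $\eta_t\in[-1,1]$ is a deterministic function of both responses, and $\gamma\in[0,1/2]$ is its strength. The factor $\theta$ makes the weights sum to $L$. Hence $2/(3K)\le\theta\le2$ and $w_t\le3K$.

As in AttentionPO, the weights do not see the label. We count the attention-sink token as part of the prompt, since a shared opening token of weight one cancels from (1).

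### 2.4 Mathematical Derivation

#### 2.4.1 Isolating the Opponent's Contribution

Let $\Omega_t=\sum_{s\le t}\omega_s$. We split the credits into a weighted total $f$ and a vector $z$ of deviations:

$$f(y)=\frac{L}{\Omega_L}\sum_t\omega_tg_t,\qquad z_t(y)=\omega_t\Big(g_t-\frac{f(y)}L\Big).\tag{3}$$

Since $\sum_tz_t=0$ and $\sum_tw_t=L$,

$$\sum_tw_t(y,y')g_t(y)=f(y)+\gamma X_z(y,y'),\qquad X_z(y,y')=\theta(y,y')\langle\eta(y,y'),z(y)\rangle.\tag{4}$$

The opponent therefore enters only through the unevenness of the credit.

#### 2.4.2 Paying the Reward in Installments

Credit cannot be perfectly even, because $g_t$ depends only on $y^{\le t}$. Let $M_t=\mathbb E_tr$ and $d_t=M_t-M_{t-1}$, and define

$$S=\sum_{t=1}^L\frac{\mathbb Ed_t^2}{L-t+1}\ \ge\ \frac{\operatorname{Var}(r)}L.\tag{5}$$

We spread each increment $d_s$ over the remaining positions:

$$b_t=\frac{\omega_tM_t}{L}+\sum_{s\le t}\alpha_sd_s,\qquad \alpha_s=\frac{\Omega_{s-1}}{L(L-s+1)}.\tag{6}$$

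Summing the identity $\Omega_tM_t-\Omega_{t-1}M_{t-1}=\omega_tM_t+\Omega_{t-1}d_t$ gives $\sum_tb_t=r\Omega_L/L$.

The coefficient $\alpha_s$ depends only on $y^{<s}$ and is at most $K/(L-s+1)$. Orthogonality of martingale increments thus gives $\sum_t\mathbb E(\sum_{s\le t}\alpha_sd_s)^2\le K^2S$. By (5), also $\sum_t\mathbb E(\omega_tM_t/L)^2\le K^2S$.

Finally, $\alpha_s$ is increasing. With $\alpha_0=0$,

$$\Big|\sum_{s\le t}\alpha_sd_s\Big|=\Big|\sum_{j\le t}(\alpha_j-\alpha_{j-1})(M_t-M_{j-1})\Big|\le R\alpha_t.$$

This proves our first lemma.

**Lemma 1 (Installments).** *Each $b_t$ is a function of $y^{\le t}$, and*

$$\sum_tb_t=\frac{r\,\Omega_L}L,\qquad \mathbb E\|b\|^2\le4K^2S,\qquad |b_t|\le\frac{2KR}{L-t+1}.$$

*If $r$ depends only on $y^{\le L/2}$, then $|b_t|\le3KR/L$ for all $t$.*

#### 2.4.3 Properties

**Installments reproduce the reward.** The array $g_t=b_t/\omega_t$ has $f=r$ exactly. It need not come from a normalized policy, and Appendix A.4 deals with this.

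**Installments are small unless the reward is decided at the very end.** If the last $k$ tokens do not affect $r$, then $S\le\operatorname{Var}(r)/(k+1)$. If all positions reveal equal shares of the variance, then $S\le\operatorname{Var}(r)(1+\log L)/L$.

## 3 Analysis Setup

**Judges.** We assume that the opponent effect has no dominant direction, and that it cannot be imitated by a difference of per-response scores.

**Assumption 1 (Diffuse Opponent Effect).** *For all responses $y$ and all $z\in\mathbb R^L$, we have $\mathbb E_{y'}\langle\eta(y,y'),z\rangle^2\le\Lambda\|z\|^2$.*

**Assumption 2 (No Cancellation).** *There is $\lambda>0$ such that, for all functions $z:\mathcal V^L\to\mathbb R^L$ and $h:\mathcal V^L\to\mathbb R$,*

$$\Phi(z,h):=\mathbb E\big|X_z(y,y')-X_z(y',y)+h(y)-h(y')\big|\ \ge\ \lambda\,\mathbb E\|z(y)\|.$$

Neither assumption involves the reward or the trained policy. We call the scores *content-aware* if $\operatorname{Var}(\omega_t\mid y^{<t})\ge\chi^2>0$ at every prefix.

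**Evaluation.** A response or prefix is *$\tau$-fluent* if each of its tokens has conditional reference probability at least $\tau\in(0,1]$. We measure learning by

$$G_\tau(\pi)=\max\big\{\pi(\mathcal A)-\pi_{\rm ref}(\mathcal A):\ \mathcal A\text{ is a set of $\tau$-fluent responses}\big\}.$$

If all next-token reference probabilities are at least $\tau$, then $G_\tau(\pi)=D_{\rm TV}(\pi,\pi_{\rm ref})$.

**Constants.** The letters $C,c$ denote positive constants that depend only on $K,R,\beta,\lambda,\Lambda$, and on $\chi$ where it is assumed. They do not depend on $L,\gamma,\tau$ or the vocabulary.

## 4 Results

We state the main theorem (§4.1), exhibit judges that it covers (§4.2), and then remove its ingredients one at a time (§4.3).

### 4.1 Main Results

**Theorem 1 (Fitting Without Learning).** *Let the weights have the form (2) with $0<\gamma\le1/2$, and let Assumptions 1 and 2 hold. Consider any of the following cases.*

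*(a) The scores are content-aware. Put $\varepsilon=\sqrt S/\gamma$.*

*(b) The scores are content-aware, $r$ depends only on $y^{\le L/2}$, and $\gamma\ge e^{-\sqrt L}$. Put $\varepsilon=\sqrt{\log(1/\gamma)/L}$.*

*(c) Every prefix has a next token of reference probability at most $\rho\le1/e$. Put $\varepsilon=\sqrt S+\sqrt{L\rho\log(1/\rho)}/\gamma$.*

*Then $\mathcal L$ has a minimizer, and every minimizer $\hat\pi$ satisfies*

$$\mathcal E(\hat\pi)\le C\gamma^2\varepsilon^2\qquad\text{and}\qquad G_\tau(\hat\pi)\le\frac{C\varepsilon}\tau\quad\text{for all }\tau\in(0,1].$$

The proof is in Appendix A. When $\varepsilon$ is small, **the optimum predicts preferences almost as well as the true reward, yet no set of fluent responses becomes appreciably more likely.**

Case (a) allows every bounded reward. For fixed $\gamma$ and evenly revealed variance, it gives $\varepsilon=O(\sqrt{\log L/L})$. Case (b) allows an extremely weak opponent effect. The hypothesis of case (c) always holds with $\rho=1/|\mathcal V|$ when $|\mathcal V|\ge3$.

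### 4.2 Impact of the Judge

**Query–key judge.** Let $\mathcal V=\{\pm1\}^3\times\mathcal U$ for a finite set $\mathcal U$. Under $\pi_{\rm ref}$ the tokens are i.i.d., and the bits $(Q_t,A_t,B_t)$ of token $t$ are uniform and independent of its $\mathcal U$-component. Each token queries one feature of the aligned opposing token:

$$\eta_t(y,y')=\begin{cases}A_t(y')&\text{if }Q_t(y)=1,\\ B_t(y')&\text{if }Q_t(y)=-1.\end{cases}$$

This is an inner product between a query and a key in two dimensions.

**Random judge.** Let $\pi_{\rm ref}$ be arbitrary, with collision probability $p_2=\sum_y\pi_{\rm ref}(y)^2$. Draw all the $\eta_t(y,y')$ as independent uniform signs, once, before training.

**Theorem 2 (Admissible Judges).** *Fix any content scores and any $\gamma\le1/2$. The query–key judge satisfies Assumptions 1 and 2 with $\Lambda=2$ and $\lambda=1/(5K)$. The random judge does so with probability at least $1-C_0K\sqrt{p_2L^3\log|\mathcal V|}$, where $C_0$ is an absolute constant.*

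The proof is in Appendix B. When $p_2$ decays exponentially in $L$, **the assumptions hold for all but an exponentially small fraction of sign-valued opponent effects.**

### 4.3 Ablation Study

We use an *answer-first task*. The first token is correct or wrong, each with reference probability $1/2$, and $r=\pm R/2$ accordingly. The accuracy of a policy is its probability of a correct first token. DPO attains accuracy $\sigma(R/\beta)$ at every length.

**Removing the opponent.** The next theorem, proved in Appendix C, compares two judges with identical content scores.

**Theorem 3 (Separation and Tightness).** *Consider an answer-first task.*

*(i) If $\gamma=0$, a minimizer exists, and every minimizer has accuracy at least $\sigma(R/(K\beta))$.*

*(ii) Suppose that Assumptions 1 and 2 hold, the scores are content-aware, all next-token reference probabilities are at least $\tau$, and $e^{-\sqrt L}\le\gamma\le1/2$. For $L\ge C$, every minimizer satisfies*

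$$\frac c{\sqrt L}\ \le\ D_{\rm TV}(\hat\pi,\pi_{\rm ref})\ \le\ \frac C\tau\sqrt{\frac{\log(1/\gamma)}L}.$$

For example, take eight equally likely tokens, the query–key judge, $\omega_t=(3+A_t)/2$ and $r=RB_1/2$.

| Weights | Accuracy of the population optimum |
|---|---|
| Uniform (DPO) | $\sigma(R/\beta)$ |
| Content scores, $\gamma=0$ | at least $\sigma(R/(2\beta))$ |
| Content scores, $\gamma=e^{-\sqrt L}$ | $1/2+O(L^{-1/4})$ |
| Content scores, fixed $\gamma>0$ | $1/2+O(L^{-1/2})$ |

The minimizer at $\gamma=0$ wins only narrowly. The policy that Appendix A.4 builds for $\gamma=e^{-\sqrt L}$ has excess loss $O(e^{-2\sqrt L})$ at $\gamma=0$ as well. This is why such a weak opponent effect can change the outcome.

**Removing the content scores.** Suppose that $|w_t-1|\le\delta$ and that token log-ratios are bounded by $H$. Huang et al. (2026, Appendix B) place their heuristic policy within total variation $\sqrt{\delta HL}$ of $\pi_{\rm DPO}$. **With a pairwise judge, this bound does not extend to the minimizer of the loss.**

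To see this, take the query–key judge with $\omega\equiv1$, $\gamma=L^{-2}$ and $r=RB_1/2$, so that $\delta\le4L^{-2}$. Let the $\mathcal U$-component be a flag raised with probability $L^{-7}$. Correct responses without flags are $1/16$-fluent, so Theorem 1(c) gives them probability at most $1/2+O(L^{-1/2})$ under $\hat\pi$. Hence

$$D_{\rm TV}(\hat\pi,\pi_{\rm DPO})\ge\sigma(R/\beta)-\tfrac12-O(L^{-1/2}).$$

The same holds if we minimize only over policies with log-ratios bounded by $H=C\log L$, because that class contains the comparison policy used for case (c). Yet $\sqrt{\delta HL}\to0$.

There is no conflict with their proof, since their heuristic policy is defined by an exact fit. Under Assumption 2 with $\gamma>0$, an exact fit forces $z\equiv0$. Then $g_t=g_1$ for all $t$, and normalization at the second token gives $g\equiv0$. So no exact fit exists for a nonconstant reward.

## 5 Related Work

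**Token-level PO.** The objective and the use of pairwise attention are due to Huang et al. (2026). OTPO (Li et al., 2025) also computes weights from both responses, using optimal transport. We do not claim that its weights satisfy our assumptions. TGDPO (Zhu et al., 2025), Se-DPO (Zhao et al., 2026) and GAW-PO (Dutulescu et al., 2026) propose other weightings. These works motivate a loss, whereas we bound its minimizers.

**Noise as a regularizer.** The closest mechanism is in Ren et al. (2022, Theorem 1). They show that random subsampling in least-squares return decomposition penalizes the variance of per-step rewards, and they find this penalty helpful. Wager et al. (2013) give a similar account of dropout. Our reading of (4) follows this idea. In return decomposition, the smoothed reward is passed to an RL algorithm. In TwDPO the credits are the policy's own log-ratios, so smoothing them can remove the improvement itself. Showing this requires normalized policies with flat credit, and a bound that holds uniformly over policies for one fixed judge. The rule (6) adapts tax smoothing (Barro, 1979). Assumption 2 measures distance from score differences, as in Jiang et al. (2011).

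**Failure modes of DPO.** Xu et al. (2024) and Song et al. (2024) show that DPO can favor responses outside the data when coverage is incomplete. Razin et al. (2025) trace likelihood displacement to training dynamics and embedding geometry. Our construction for case (c) also moves mass to rare tokens. In our setting, however, DPO has a unique and correct minimizer, and the failure concerns every minimizer of the weighted loss. Cases (a) and (b) need no rare tokens.

## 6 Conclusion

For the judges studied here, dependence on the opponent pushes TwDPO toward equal credit for all tokens, which is the opposite of what token weighting intends. Under the conditions of Theorem 1(b), the optimum fits the labels while its gain on fluent responses vanishes with length. A near-optimal TwDPO loss therefore does not by itself certify a better policy.

## Limitations

We study population optima over unrestricted policies at a fixed length, and we run no experiments. Our constants depend on $\beta$ and $K$. They are not informative at the values used by Huang et al. (2026), namely $\beta=0.005$ and a few hundred tokens, so our results do not contradict their empirical gains.

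We have not tested (2) or Assumptions 1 and 2 on real attention. The assumptions can fail when the opponent acts along only a few directions. Our model also omits a sink token that varies between responses, whose reset weight would shield it from the opponent.

## A Proof of the Main Theorem

We show that small excess loss forces flat credit (A.2), that flat credit forces small gain (A.3), and that small excess loss is attainable (A.4).

### A.1 Bounding the Excess Loss

Let $\xi=m(y,y')-r(y)+r(y')$. The integrand of $\mathcal E$ equals $\phi(x+\xi)-\phi(x)-\phi'(x)\xi$, where $\phi(x)=\log(1+e^x)$ and $x=r(y)-r(y')$. It is convex and 1-Lipschitz in $\xi$.

We have $\phi''\le1/4$ everywhere and $\phi''\ge c$ on $[-R-1,R+1]$. So the integrand lies between $c\min(\xi^2,|\xi|)$ and $\xi^2/8$. Splitting at $|\xi|=1$ gives

$$\mathbb E|\xi|\le C\sqrt{\mathcal E}\qquad\text{whenever }\mathcal E\le1.\tag{7}$$

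In the other direction, (4) gives $\mathbb E\xi^2\le8\,\mathbb E(f-r)^2+8\gamma^2\mathbb EX_z^2$. Assumption 1 gives $\mathbb EX_z^2\le4\Lambda\mathbb E\|z\|^2$. Since $f/L$ is the $\omega$-weighted mean of $g$,

$$\|z\|^2\le K\sum_t\omega_t(g_t-f/L)^2\le K^2\|g\|^2.$$

Therefore

$$\mathcal E\le\mathbb E(f-r)^2+C\gamma^2\,\mathbb E\|g\|^2.\tag{8}$$

This holds for any array $g$ inserted in (1), whether or not it comes from a policy.

### A.2 Bounding the Spread of the Credit

Apply Assumption 2 with $z$ from (3) and $h=(f-r)/\gamma$. By (4), this gives $\lambda\gamma\,\mathbb E\|z\|\le\mathbb E|\xi|$. Next, (4) and Assumption 1 give

$$\mathbb E|f-\mathbb Ef|\le\mathbb E|f(y)-f(y')|\le\mathbb E|\xi|+\sqrt{2\operatorname{Var}(r)}+4\gamma\sqrt\Lambda\,\mathbb E\|z\|.$$

Put $\mu=\mathbb Ef/L$. Since $\omega_t\ge1$, we have $\|g-\mu\mathbf 1\|\le\|z\|+|f-\mathbb Ef|/\sqrt L$. Together with (5) and (7), this yields the following.

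**Lemma 2 (Flat Credit).** *Under Assumptions 1 and 2 with $\gamma>0$, every policy with $\mathcal E(\pi)\le1$ admits a constant $\mu$ such that*

$$\mathbb E\|g-\mu\mathbf 1\|\le C\big(\sqrt{\mathcal E(\pi)}/\gamma+\sqrt S\big).$$

### A.3 Bounding the Gain

We use two classical inequalities.

- For an adapted sequence $(v_t)$, $\mathbb E\big(\sum_t(\mathbb E_{t-1}v_t)^2\big)^{1/2}\le2\,\mathbb E\|v\|$ (Lépingle, 1978).
- For a martingale with $N_0=0$, $\mathbb E\max_t|N_t|\le C\,\mathbb E\big(\sum_t(N_t-N_{t-1})^2\big)^{1/2}$ with an absolute constant (Davis, 1970).

Fix a policy and a constant $\mu$. Set

$$v_t=\frac{g_t-\mu}\beta,\qquad \bar v_t=\mathbb E_{t-1}|v_t|,\qquad N_t=\sum_{s\le t}(v_s-\mathbb E_{s-1}v_s).$$

The two inequalities bound both $\mathbb E\|\bar v\|$ and $\mathbb E\max_t|N_t|$ by $C\,\mathbb E\|v\|$. Let $Z_t=\pi(y^{\le t})/\pi_{\rm ref}(y^{\le t})$. Jensen's inequality gives $\mathbb E_{t-1}g_t\le0$, so $Z_t\le e^{N_t}$.

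Let $\nu$ be the first $t\in\{0,\dots,L\}$ with $N_t>1$ or $\bar v_{t+1}>\tau$, where $\bar v_{L+1}=0$. Put $\nu=\infty$ if there is none. This is a stopping time, and Markov's inequality gives $\mathbb P(\nu\le L)\le C\,\mathbb E\|v\|/\tau$.

Let $F$ be the event that $\nu\le L$ and $y^{\le\nu}$ is $\tau$-fluent. On $F$ with $\nu\ge1$, we have $N_{\nu-1}\le1$ and $\tau|v_\nu|\le\bar v_\nu\le\tau$. Hence $N_\nu\le3$ on $F$, and

$$\pi(F)=\mathbb E[Z_\nu\mathbf 1_F]\le e^3\,\mathbb P(\nu\le L).$$

When $\nu=\infty$, we have $N_L\le1$ and so $Z_L\le1+2|N_L|$. Every set $\mathcal A$ of $\tau$-fluent responses therefore satisfies $\pi(\mathcal A)\le\pi_{\rm ref}(\mathcal A)+2\,\mathbb E|N_L|+\pi(F)$. This proves the next lemma.

**Lemma 3 (Gain Bound).** *For every policy and every constant $\mu$, $G_\tau(\pi)\le(C/\tau)\,\mathbb E\|g-\mu\mathbf 1\|$.*

### A.4 Constructing Policies with Small Loss

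**Paying by a tilt.** Consider a prefix where $\omega_t$ has conditional mean $\bar\omega$ and variance $s^2\ge\chi^2$. Tilt the next-token distribution by $e^{k\omega_t}$, with $|k|\le1/(2K)$. Then

$$g_t/\beta=k(\omega_t-\bar\omega)-\psi(k),\qquad \psi(k)=\log\mathbb E_{t-1}e^{k(\omega_t-\bar\omega)}\in[0,k^2s^2].$$

So $\mathbb E_{t-1}[\omega_tg_t]=\beta(ks^2-\bar\omega\psi(k))$. This has the sign of $k$ and magnitude at least $\beta|k|s^2/2$. Let $|x|\le x_0:=\beta\chi^2/(4K)$. By continuity, some $k$ between $0$ and $2x/(\beta s^2)$ achieves

$$\mathbb E_{t-1}[\omega_tg_t]=x,\qquad |g_t|\le4K|x|/\chi^2.\tag{9}$$

**Paying exactly.** Given terminal values $V_L(y)$, define $V_{t-1}(y^{<t})$ backward by

$$\mathbb E_{t-1}\exp\Big(\frac{V_t-V_{t-1}}{\beta\omega_t}\Big)=1.\tag{10}$$

This is a weighted form of the soft Bellman recursion used by Rafailov et al. (2024). The left side is strictly decreasing in $V_{t-1}$. So the solution is unique, lies between the smallest and largest values of $V_t$, and depends continuously on those values. The numbers $g_t=(V_t-V_{t-1})/\omega_t$ are the credits of a policy, and the sum of the $\omega_tg_t$ telescopes.

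**Case (a).** Let $n=\lceil2KR/x_0\rceil$ and $b_0=0$. Put $x_t=b_{t-1}$ for $t\le L-n+1$, and $x_t=0$ otherwise. By Lemma 1, $x_t$ depends only on $y^{<t}$ and $|x_t|\le x_0$. Apply (9) with target $x_t$ at every prefix. Then $\mathbb E\|g\|^2\le CS$. Since $\Omega_L\ge L$,

$$|f-r|\le\Big|\sum_t\omega_tg_t-\sum_tb_t\Big|\le\Big|\sum_t(\omega_tg_t-x_t)\Big|+\sqrt n\,\|b\|.$$

The last sum is a martingale with second moment at most $K^2\mathbb E\|g\|^2$. By (8), $\mathcal E\le CS$.

**Case (b).** We now need the error in $f$ to be of order $\gamma/\sqrt L$. We pay by tilts until shortly before the end. We then settle the balance exactly, except on a very unlikely event. Put

$$\kappa=\frac{\chi^2}{2K^2},\qquad T=\Big\lceil\frac{16K^2}{\kappa^2}\log\frac1\gamma\Big\rceil\le C\sqrt L.$$

We may assume that $L$ exceeds a large constant. Otherwise $\gamma$ is bounded below, and $\pi_{\rm ref}$ already has $\mathcal E\le C\gamma^2\varepsilon^2$.

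*First stage.* For $t\le L-T$, apply (9) with target $b_{t-1}$. By Lemma 1, these credits are at most $C/L$ in magnitude. The martingale sum $N=\sum_{t\le L-T}(\omega_tg_t-b_{t-1})$ has increments of the same order. The outstanding balance is

$$U=\frac{r\Omega_L}L-\sum_{t\le L-T}\omega_tg_t=\sum_{t\ge L-T}b_t-N.$$

It satisfies $|U|\le u:=|N|+3KR(T+1)/L$. The bound $u$ depends only on $y^{\le L-T}$, and we have $u\le C$ and $\mathbb Eu^2\le C/L$.

Fix a constant $u_0>0$ with $K(e^{4u_0/\beta}-1)\le\kappa$. Azuma's inequality gives $\mathbb P(u>u_0)\le2e^{-cL}$. After a prefix with $u>u_0$, the policy follows $\pi_{\rm ref}$.

*Second stage.* Condition on a prefix $y^{\le L-T}$ with $u\le u_0$, and let

$$\mathcal B=\Big\{\sum_{t>L-T}(\omega_t-\mathbb E_{t-1}\omega_t)\le-\kappa T/2\Big\}.$$

By Azuma's inequality, $\mathbb P(\mathcal B)\le e^{-\kappa^2T/(8K^2)}\le\gamma^2$. For $x\in[-u,u]$, run (10) from $V_L=U$ off $\mathcal B$ and $V_L=x$ on $\mathcal B$. Then $|V_t|\le u$ and $|g_t|\le2u$. We claim that some $x$ gives $V_{L-T}=0$.

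Let $\varphi(s)=(e^s-1)/s$, with $\varphi(0)=1$. Define a law $q$ on continuations by

$$q(y^t\mid y^{<t})\ \propto\ \pi_{\rm ref}(y^t\mid y^{<t})\,\varphi(g_t/\beta)/\omega_t.$$

By (10), $V$ is a martingale under $q$. For a conditionally independent copy $\omega_t'$ of $\omega_t$,

$$\mathbb E_{t-1}[\omega_t]\,\mathbb E_{t-1}[\omega_t^{-1}]-1=\mathbb E_{t-1}\frac{(\omega_t-\omega_t')^2}{2\omega_t\omega_t'}\ge2\kappa.$$

Since $\omega_t\ge1$, it follows that $1/\mathbb E_{t-1}[\omega_t^{-1}]\le\mathbb E_{t-1}\omega_t-2\kappa$. Using $e^{-|s|}\le\varphi(s)\le e^{|s|}$, we obtain

$$\mathbb E^q_{t-1}\omega_t\le\frac{e^{4u/\beta}}{\mathbb E_{t-1}[\omega_t^{-1}]}\le\mathbb E_{t-1}\omega_t-\kappa.$$

Azuma's inequality under $q$ now gives $q(\mathcal B)\ge1-\gamma^2\ge1/2$, for every $x$. Therefore $V_{L-T}=\mathbb E^qV_L$ is nonnegative at $x=u$ and nonpositive at $x=-u$. Continuity proves the claim.

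Use the credits for this $x$ on the last $T$ tokens. Then $f=r$ off $\mathcal B$, and $|f-r|\le2u$ on $\mathcal B$. Averaging over all prefixes and using $\gamma\ge e^{-\sqrt L}$,

$$\mathbb E(f-r)^2\le4\gamma^2\mathbb Eu^2+Ce^{-cL}\le\frac{C\gamma^2}L,\qquad \mathbb E\|g\|^2\le\frac CL+4T\,\mathbb Eu^2\le\frac{CT}L.$$

By (8), $\mathcal E\le C\gamma^2\log(1/\gamma)/L$.

**Case (c).** The array $g^\circ_t=b_t/\omega_t$ has $f=r$, so (8) gives it excess loss at most $C\gamma^2S$. Subtracting $2KR$ from every entry makes all entries nonpositive. It leaves the margins unchanged, because both weight vectors sum to $L$.

At each prefix, designate one token of reference probability $p\le\rho$. Give every other token the credit $g_t^\circ-2KR$, and give the designated token the remaining probability. Its credit then lies in $[0,\beta\log(1/p)]$.

The resulting policy differs from the shifted array only at designated tokens, and there by at most $4KR+\beta\log(1/p)$. The integrand of $\mathcal E$ is 1-Lipschitz and $w_t\le3K$. Hence $\mathcal E\le C\gamma^2S+CL\rho\log(1/\rho)$.

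The three constructions give our last lemma.

**Lemma 4 (Attainable Loss).** *In each case of Theorem 1, some policy has $\mathcal E(\pi)\le C\gamma^2\varepsilon^2$.*

### A.5 Combining the Bounds

The set $\{\mathcal E\le1\}$ contains $\pi_{\rm ref}$, whose loss is $\log2$. There are finitely many responses, all of positive reference probability. So on this set, Lemma 2 bounds every $|g_t(y)-\mu|$ uniformly over policies. It also bounds $\mu$, because $g_1$ takes both a nonnegative and a nonpositive value. The set is therefore compact, and a minimizer exists.

Lemma 4 bounds $\mathcal E(\hat\pi)$. In all three cases $\sqrt S\le C\varepsilon$, so Lemmas 2 and 3 give $G_\tau(\hat\pi)\le C\varepsilon/\tau$. This proves Theorem 1. ∎

## B Verifying the Assumptions

Fix $y$, and regard $\theta$ as a function of $\eta$. The values of $\theta(\eta)\langle\eta,z\rangle$ at $\eta$ and $-\eta$ differ by at least $\frac4{3K}|\langle\eta,z\rangle|$. For $\eta$ uniform on $\{\pm1\}^L$, we have $\mathbb E_\eta|\langle\eta,z\rangle|\ge\|z\|/\sqrt2$ (Szarek, 1976). Hence, for every real $x$,

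$$\mathbb E_\eta\big|\theta(\eta)\langle\eta,z\rangle-x\big|\ge\frac{\sqrt2}{3K}\|z\|.\tag{11}$$

**Query–key judge.** Given $y$, the vector $\eta(y,y')$ is uniform on $\{\pm1\}^L$. So Assumption 1 holds, even with $\Lambda=1$.

Let $\tilde y$ be $y$ with all its $Q$-bits flipped. It has the same law as $y$, and $X_z(y',\tilde y)=X_z(y',y)$. The triangle inequality gives

$$2\Phi(z,h)\ge\mathbb E\big|X_z(y,y')-X_z(\tilde y,y')+h(y)-h(\tilde y)\big|.$$

Given $y$, the vectors $\eta(y,y')$ and $\eta(\tilde y,y')$ read disjoint bits of $y'$, so they are independent. Condition on the second and apply (11). This gives $\Phi\ge\frac{\sqrt2}{6K}\mathbb E\|z\|\ge\frac1{5K}\mathbb E\|z\|$.

**Random judge.** Here constants are absolute, and $\mathbf E$ averages over the judge and any auxiliary signs. We may assume $\sqrt{p_2}\le0.1$, since the claim is otherwise vacuous for large $C_0$.

Consider at most $L^2|\mathcal V|^L$ sums of the form $\sum_{y'}\pi_{\rm ref}(y')x_{y'}s_{y'}$, each with $|x_{y'}|\le1$ and independent uniform signs $s_{y'}$. The sub-Gaussian maximal inequality bounds the expected maximum of their absolute values by $\zeta:=C\sqrt{p_2L\log|\mathcal V|}$.

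The matrices $\mathbb E_{y'}[\eta(y,y')\eta(y,y')^\top]$ have unit diagonal, and their off-diagonal entries are such sums. Except with probability $L\zeta$, all these entries have magnitude at most $1/L$. Assumption 1 then holds with $\Lambda=2$.

For Assumption 2, normalize $\mathbb E\|z\|=1$ and $\mathbb Eh=0$. If $\mathbb E|h|>7$, Assumption 1 gives $\Phi\ge7-4\sqrt2>1$. It remains to treat $\mathbb E|h|\le7$.

The terms of $\Phi$ with $y=y'$ vanish, and the others are independent across unordered pairs. Conditioning on $\eta(y',y)$ and using (11),

$$\mathbf E\Phi\ge(1-\sqrt{p_2})\frac{\sqrt2}{3K}\ge\frac2{5K}.$$

We apply symmetrization, followed by the contraction inequality $\mathbf E\sup_x\sum_is_i|x_i|\le\mathbf E\sup_x\sum_is_ix_i$ (Ledoux and Talagrand, 1991). Take one uniform sign per unordered pair, with $s_{y'y}=-s_{yy'}$. Over the set $\{\mathbb E\|z\|\le1,\ \mathbb E|h|\le7\}$, this gives

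$$\mathbf E\sup(\mathbf E\Phi-\Phi)\le4\,\mathbf E\max_y\Big\|\sum_{y'\ne y}\pi_{\rm ref}(y')s_{yy'}\theta(y,y')\eta(y,y')\Big\|+28\,\mathbf E\max_y\Big|\sum_{y'\ne y}\pi_{\rm ref}(y')s_{yy'}\Big|\le C\sqrt L\,\zeta.$$

The supremum is nonnegative, because the set contains $(0,0)$. By Markov's inequality, it is at most $1/(5K)$ except with probability $CK\sqrt L\,\zeta$. Adding the two failure probabilities proves Theorem 2. ∎

## C Analysis of the Answer-First Task

**Part (i).** Run (10) from $V_L=(r+\mu)\Omega_L/L$. Then $V_0\ge0$ at $\mu=R/2$, and $V_0\le0$ at $\mu=-R/2$. Some $\mu$ thus gives $V_0=0$, so that $f=r+\mu$ and $\mathcal E=0$. Consequently every minimizer has $f=r+\mu$ for some constant $\mu$.

Fix a minimizer and a first token. Every prefix has a next token of nonnegative credit. Following such tokens gives a response with $\omega_1g_1\le(r+\mu)\Omega_L/L$. Following tokens of nonpositive credit gives a response with the reverse inequality. So $g_1$ lies between $(r+\mu)/K$ and $K(r+\mu)$.

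The credit $g_1$ cannot be always positive or always negative, so $|\mu|\le R/2$. Correct tokens therefore have $g_1\ge(\mu+R/2)/K$, and wrong tokens have $g_1\le(\mu-R/2)/K$. The log-odds of a correct answer are at least $R/(K\beta)$.

**Part (ii).** The upper bound is Theorem 1(b). For the lower bound, let $D=D_{\rm TV}(\hat\pi,\pi_{\rm ref})$, and let $Z_t$ be as in A.3. The martingale $Z_t-1$ starts at zero and has $\mathbb E|Z_L-1|=2D$. Doob's inequality and the weak square-function inequality of Burkholder (1973) give

$$\mathbb P\Big(\max_t|Z_t-1|>\tfrac12\Big)\le4D,\qquad \mathbb P\Big(\sum_t(Z_t-Z_{t-1})^2>x^2\Big)\le\frac{3\,\mathbb E|Z_L-1|}x.$$

Take $x=R/(24K\beta\sqrt L)$. Outside these two events, $|g_t|\le2\beta|Z_t-Z_{t-1}|$, and so

$$\Big|\sum_tw_tg_t\Big|\le6K\beta x\sqrt L=R/4.$$

Thus $|m|\le R/2$ except with probability $CD\sqrt L$. With probability $1/2$ the two rewards differ by $R$. Hence

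$$\mathbb E|\xi|\ge\frac R2\Big(\frac12-CD\sqrt L\Big).$$

On the other hand, (7) and Theorem 1(b) give $\mathbb E|\xi|\le C/\sqrt L$. For $L\ge C$ this forces $D\ge c/\sqrt L$, which proves Theorem 3. ∎
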